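# Can a mechanism hide its context? Causal discovery with thresholded endogenous context variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Context variables often arise by discretizing a continuous state that the system drives, such as soil moisture. We ask whether this origin matters for causal discovery when a mechanism depends on the context at $d$ unknown lags up to $\tau$. For every finite-state context with full support, some mechanisms hide their context parents, and finding these takes $\tau^{\Omega(d)}$ low-order tests. For a Gaussian state with an autocorrelated driver, thresholded away from its median, we prove that no mechanism can hide. For almost all coefficients of the driving system, every context parent leaves a nearby peak in a three-variable correlogram. The height of the peak is bounded below uniformly over all lag positions and all mechanisms with a given minimal effect size. For every fixed $d$, it follows that $O(\tau)$ moments determine a link in all of the exponentially many context window graphs. The proof rests on an algebraic independence theorem for the autocovariances of thresholded Gaussian patterns.

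---

Popescu et al. (2026) model the context of a time series as a discrete, possibly endogenous series whose effects may be delayed. With $K$ context values and maximal lag $\tau$, there are $K^{\tau+1}$ context window graphs. They control this *context explosion* by persistence (the context is often constant over the whole window) or by sparsity (each variable has at most one context parent). They regard the problem as exponentially hard when both fail.

Their main examples have a third feature: the context is a continuous state cut at a few thresholds. They treat this as a modeling convenience that can cost sensitivity. We ask whether it can itself make discovery tractable. A thresholded state retains more memory than any finite table can describe, so a mechanism that reads finitely many context values may be unable to cancel its own traces.

Our contributions are: (1) a proof that such cancellation is impossible for generic thresholded endogenous contexts, for all mechanisms at once, (2) an algorithm that finds $d$ context parents from $O(\tau)$ moments, where exhaustive search examines order $\tau^d$ sets, and (3) a lower bound showing that finite-state contexts behave differently.

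## 1. Related Work

**Context-specific causal discovery** Günther et al. (2024) treat endogenous contexts in i.i.d. data. Popescu et al. (2026) extend their approach to time series and prove oracle soundness under faithfulness. They list several context parents as future work. Rabel & Runge (2025) and Balsells-Rodas et al. (2026) study unobserved regimes. Our context is observed, and its lags are unknown.

**Generic parameters** Faithfulness holds for almost all parameters of a discrete Bayesian network (Meek, 1995). Functions of few variables, called juntas, become easy to learn under generic or randomly perturbed input laws (Mossel et al., 2004; Kalai et al., 2009; Chandrasekaran & Klivans, 2025). These guarantees make the mechanism generic, fix it before the perturbation, or draw it from a finite class. They do not cover a real-valued mechanism tuned to the input law.

**Learning from dynamics** The idea of multiplying responses at two nearby times comes from Bshouty et al. (2005). Gaitonde et al. (2025) and Cornacchia et al. (2026) also use temporal dependence to avoid the difficulty of parity functions. Their inputs change one coordinate at a time. A context window shifts as a whole, and Thm. 5.3 shows that temporal dependence alone is then insufficient.

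**Positioning this work** We allow the mechanism to be chosen adversarially after the context law is fixed. Our tools are the differential equations for orthant probabilities (Plackett, 1954; Koyama & Takemura, 2015) and a theorem of Ostrowski (1946). The lower bound adapts the parity argument for statistical queries (Kearns, 1998; Joshi et al., 2024).

## 2. Preliminaries

**The context** The variables upstream of the context follow a linear Gaussian structural causal model on a fixed time-series graph. There are finitely many variables and lags, the contemporaneous links are acyclic, and the noise variances are fixed and positive. Let $\omega$ collect the link coefficients, with matrix $M_k$ at lag $k$. The stable set $\Omega$ consists of those $\omega$ with $\det(I-\sum_kM_kx^k)\ne0$ for $|x|\le1$.

Let $S_t$ be one of these variables, standardized. A fixed set $\Theta$ of $K-1\ge1$ thresholds cuts the real line into intervals, and $C_t\in[K]$ indicates the interval containing $S_t$. Neither $S$ nor its drivers need be observed.

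**Property 1** (Autocorrelated driver). *Some ancestor $X\ne S$ of $S$ has the link $X_{t-1}\to X_t$.*

**Property 2** (No median cut). *$0\notin\Theta$.*

For $\theta\neq0$, put $\chi^\theta_t=\mathbb 1\{S_t/\theta>1\}$. The constant $1$ and the $\chi_t^\theta$, $\theta\in\Theta$, form a basis of the functions of $C_t$. We fix any $\theta_0\in\Theta$ and write $\chi_t=\chi_t^{\theta_0}$.

**The target** Let $Y_t=F(Z_t,C_{t-\tau},\dots,C_t,\eta_t)$, where $Z_t$ lists the candidate system parents. The joint process is stationary. The noise $\eta_t$ is independent of the $\sigma$-field $\mathcal F_t$ generated by the whole context path, $(Z_s)_{s\le t}$ and $(Y_s)_{s<t}$. Thus the target does not feed back into the context, as in the persistent setting of Popescu et al. (2026).

**Definition 2.1** (Context effect). A *context effect* is a function $f:[K]^{\tau+1}\to[-1,1]$. We write $f_t=f(C_{t-\tau},\dots,C_t)$ and let $L$ be the set of lags on which $f$ depends. It is a *$(d,\Delta)$-effect* if $|L|\le d$ and, for each $\ell\in L$, some two windows differing only at lag $\ell$ have values at least $\Delta$ apart.

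Examples are a conditional probability of $Y_t$, a link coefficient, and the indicator that a link is present. The last records that link in every context window graph.

## 3. Challenges

### 3.1. Hidden context parents

*Example* 3.1. Let $Y_t=\pm1$ have conditional mean $f_t=\prod_{\ell\in L}(\chi_{t-\ell}-\mathbb E\chi_0)$, with $d\ge2$ widely spaced lags. Then $Y_t$ is nearly independent of any $d-1$ context values, with an error exponentially small in the spacing. At finite precision, a skeleton phase that starts with pairwise tests deletes every context parent.

The product $Y_tY_{t+n}$ helps here, because each factor of $f_t$ is correlated with its own shift. It need not help in general.

*Example* 3.2. Let the context instead be a Markov chain. Replace each factor by the innovation $\mathbb 1\{C_s=1\}-\mathbb P(C_s=1\mid C_{s-1})$ at $s=t-\ell$. Each factor is now uncorrelated with all its nonzero shifts, however rarely the chain switches.

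We must therefore rule out such *white* functions of a thresholded context. This includes functions of several distant stretches of it, whose autocovariances could cancel one another.

### 3.2. System parents

System parents may themselves carry information about the context. We remove their influence as follows.

**Definition 3.3** (Readout). A *readout* of $f$ is a function $G(y,z)$ such that $\mathbb E[G(Y_t,Z_t)\mid\mathcal F_t]=f_t$ and $\mathbb E[G(Y_t,Z_t)^2\mid\mathcal F_t]\le\nu(Z_t)$, for a known, almost surely finite $\nu$.

Readouts exist in three standard cases.

1. Without system parents, every $G(y)\in[-1,1]$ is a readout of its conditional mean.
2. If $Y_t=f_tZ_t+\eta_t$, with standard normal noise and $Z_t\ne0$ almost surely, take $G=y/z$.
3. Let $Y_t=\beta_t^\top Z_t+\eta_t$, with standard normal noise and $Z_t$ having a density. Suppose the context window selects $\beta_t$ from a known finite set. Let $p_z$ be the polynomial interpolating $b^\top z\mapsto\mathbb 1\{b_j\ne0\}$ over that set. Then $G(y,z)=\mathbb E\,p_z(y+\mathrm i\eta')$, with $\eta'$ standard normal, reads out the presence of link $j$. This follows from $\mathbb E(\eta+\mathrm i\eta')^k=0$ for $k\ge1$.

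In cases 2 and 3, $Z_t$ may contain drivers of the context, descendants of the context, and the past of $Y$.

Put $G_t^M=G(Y_t,Z_t)\mathbb 1\{\nu(Z_t)\le M\}$. Let $n\ge1$, and let $\psi\in[0,1]$ be any function of the context path. Conditioning on $\mathcal F_n$, applying Cauchy–Schwarz, and conditioning on $\mathcal F_0$ gives
$$\big|\mathbb E[G_0^MG_n^{M'}\psi]-\mathbb E[f_0f_n\psi]\big|\le\sqrt{M\,\mathbb P(\nu(Z_0)>M')}+\mathbb P(\nu(Z_0)>M).$$
Likewise, $|\mathbb E[G_0^M\psi]-\mathbb E[f_0\psi]|\le\mathbb P(\nu(Z_0)>M)$. Choosing first $M$ and then $M'$ large makes these moments of $f$ observable to any accuracy, uniformly in $n$ and $\psi$.

## 4. Causal discovery with the context correlogram

**Definition 4.1** (Context correlogram). For $n\ge1$ and $k\ge0$, let
$$D(n,k)=\operatorname{Cov}(f_0f_n,\ \chi_{-k}).$$

This statistic uses two readouts and one context value, whatever $d$ is. It is computed on pooled data.

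**Algorithm 1** (Input: radius $r$, level $\kappa$, effect size $\Delta$)

1. Estimate $D(n,k)$ for $1\le n\le r$ and $0\le k\le\tau+r$. Mark $k$ if some estimate at $k$ has modulus at least $\kappa/2$.
2. Let $W$ contain the lags $\ell\in[0,\tau]$ for which $[\ell,\ell+r]$ contains a mark.
3. Estimate the table $u\mapsto\mathbb E[f_0\mid (C_{-\ell})_{\ell\in W}=u]$.
4. Return the table and the lags along which it varies by at least $\Delta/2$.

## 5. Theoretical results

**Theorem 5.1** (No mechanism can hide). *Assume Properties 1 and 2. For Lebesgue-almost every $\omega\in\Omega$, the following holds. For all $d$ and $\Delta>0$ there are $r<\infty$ and $\kappa>0$ such that, for every $\tau$, every $(d,\Delta)$-effect and every $\ell\in L$,*
$$\max_{1\le n\le r,\ \ \ell\le k\le\ell+r}|D(n,k)|\ge\kappa .$$

The exceptional set does not depend on the mechanism, and the constants do not depend on $\tau$ or the positions of the lags. The theorem thus supplies a uniform dependence bound of the kind usually assumed as strong faithfulness.

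By Example 3.1, two variables do not suffice. Property 2 cannot be dropped either. If $\Theta=\{0\}$ and $f$ is a product of two signs, the symmetry $S\mapsto-S$ forces $D\equiv0$.

**Theorem 5.2** (Soundness and cost). *Fix $\omega,d,\Delta,r,\kappa$ as in Thm. 5.1, and $0<\delta\le\Delta/8$. There is $\varepsilon>0$, independent of $\tau$, such that Algorithm 1 returns $L$ exactly and $f$ within $\delta$, given $O(\tau)$ moments of accuracy $\varepsilon$. For a link indicator, rounding recovers the link in all $K^{\tau+1}$ context window graphs.*

*If the readouts lie in $[-1,1]$ and are independent given the context path, one record of length $T=O(\tau/\alpha)$ suffices with probability $1-\alpha$. The computation takes $O(T\log T)$ arithmetic operations.*

For the contrast, an *$(s,\varepsilon)$-test* names at most $s$ variables, at any times, and receives their joint law up to total variation $\varepsilon\in(0,1)$. This covers finite-precision conditional independence tests, both pooled and context-specific.

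**Theorem 5.3** (Finite-state contexts can be hidden). *Let $C_t$ be a function of a stationary, irreducible, aperiodic Markov chain $H_t$ with $N$ states. Suppose $K\ge2$ and every finite context word has positive probability. Put $w=2$ if $C=H$, and $w=2\lfloor\log_2N\rfloor+5$ otherwise. Let $m=\lfloor d/w\rfloor\ge1$. There are $c,\Delta>0$ such that, for large $\tau$, every deterministic adaptive procedure that finds $L$ for all $(d,\Delta)$-effects needs at least*
$$c\left(\frac{\tau}{s^2\,(s+\log(1/\varepsilon))}\right)^{m}$$
*$(s,\varepsilon)$-tests in the worst case. This holds even if $H$ is observed and $Y_t=\pm1$ has no system parents and conditional mean $f_t$.*

For binary targets without system parents, Algorithm 1 uses tests of bounded size and constant accuracy. With such tests, a generic thresholded context costs $O(\tau)$. The Markov chain with the same one-step transition probabilities costs $\Omega(\tau^{\lfloor d/2\rfloor})$. The switching rate therefore does not determine the difficulty.

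We prove Thms. 5.1 and 5.2 in App. A and Thm. 5.3 in App. B. The main step shows that autocovariances of thresholded patterns satisfy no polynomial identity beyond their obvious symmetries. A white function would give such an identity. Compactness then makes the resulting bound uniform.

## 6. Discussion and conclusion

**Summary** Thresholding an endogenous state offers a third route past context explosion, alongside persistence and sparsity. It allows any fixed number of interacting context parents at a cost linear in the window length.

**Limitations** The results are theoretical, and we report no experiments. The constants $r$ and $\kappa$ come from compactness and may depend badly on $d$. Any larger $r$ and smaller $\kappa$ also work. The driver must be Gaussian and free of feedback from the target, and the effect needs a readout. The balanced binary split in the synthetic benchmark of Popescu et al. (2026) violates Property 2.

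**Future work** It would be useful to obtain explicit constants, to allow feedback, and to decide whether four-variable statistics handle median splits.

## A. Proofs for thresholded contexts

### A.1. Auxiliary lemmas

**Lemma A.1** (Mixing and support). *Fix $\omega\in\Omega$. There are $c$ and $\gamma<1$ with the following property. If sets of times have total size $e$ and mutual distances at least $b$, the joint law of $C$ on them is within total variation $ce\gamma^b$ of the product law. Moreover, every configuration of $C$ on $e$ times has probability at least some $p_e>0$, wherever these times lie.*

*Proof.* The spectral density of $S$ lies between two positive constants. So do the eigenvalues of all its covariance matrices. The joint densities are therefore bounded below on bounded boxes, which gives $p_e$.

Autocovariances decay geometrically, so deleting the covariances between the sets changes the covariance matrix by $O(e\gamma^b)$ in Frobenius norm. Under the eigenvalue bounds, the Gaussian Kullback–Leibler divergence is at most a constant times the square of that norm. Apply Pinsker's inequality. ∎

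Let $\mathcal G$ be the field of meromorphic germs at $0$. We use the following theorem of Ostrowski (1946; see also Kolchin, 1968). *Let $\mathbb C\subset\mathcal E\subset\mathcal G$ be a subfield closed under differentiation. If elements of $\mathcal G$ with derivatives in $\mathcal E$ are algebraically dependent over $\mathcal E$, then a nontrivial $\mathbb C$-linear combination of them lies in $\mathcal E$.*

**Lemma A.2.** *Let $\mathbb C\subset\mathcal M\subset\mathcal G$ be a subfield closed under differentiation. Let $\varphi_1,\dots,\varphi_e\in\mathcal G\setminus\mathcal M$ satisfy $\varphi_i'/\varphi_i\in\mathcal M$, and $\varphi_i/\varphi_j\notin\mathcal M$ for $i\ne j$. Suppose $R_i$ lies in the $\mathcal M$-span of $\{y\in\mathcal G:y'\in\mathcal M\varphi_i\}$ but not in $\mathcal M+\mathcal M\varphi_i$. Then $R_1,\dots,R_e$ are algebraically independent over $\mathcal M$.*

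*Proof.* Modulo $\mathcal M+\mathcal M\varphi_i$, write $R_i\equiv\sum_jm_{ij}y_{ij}$. Here $m_{ij}\in\mathcal M$, $y_{ij}'\in\mathcal M\varphi_i$, and the $y_{ij}$ are $\mathbb C$-linearly independent modulo $\mathbb C+\mathcal M\varphi_i$. For each $i$, some $m_{ij}$ is nonzero. So the $R_i$ are nonconstant affine forms in disjoint groups of the $y_{ij}$, over $\mathcal E=\mathcal M(\varphi_1,\dots,\varphi_e)$. It suffices to show that the $y_{ij}$ are algebraically independent over $\mathcal E$.

Otherwise, Ostrowski's theorem gives $y=\sum a_{ij}y_{ij}\in\mathcal E$ with constants $a_{ij}$ not all zero. The ring $\mathcal R=\mathcal M[\varphi_1^{\pm1},\dots,\varphi_e^{\pm1}]$ is a sum of lines $\mathcal M\varphi^a$, $a\in\mathbb Z^e$, each closed under differentiation.

The sum of the distinct lines is direct. Indeed, take a shortest vanishing sum of nonzero terms from distinct lines, divide by its first term, and differentiate. The result is shorter, so every term was constant. They then lie in one line, a contradiction.

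The ideal $\{p\in\mathcal R:py\in\mathcal R\}$ is nonzero. It is closed under differentiation because $y'\in\mathcal R$. Take a nonzero member with the fewest components and divide it by one of them. Its derivative has fewer components, so this member is constant. Hence $y\in\mathcal R$.

The component of $y$ in $\mathcal M\varphi_i$ now has the same derivative as $\sum_ja_{ij}y_{ij}$. That sum therefore lies in $\mathbb C+\mathcal M\varphi_i$, and all $a_{ij}$ vanish, a contradiction. ∎

### A.2. Algebraic independence

A *pattern* $A$ is a nonempty finite set of pairs $(s,\theta)$, with distinct times $s\in\mathbb Z$ and labels $\theta\in\Theta\cup(-\Theta)$. Put $\chi_A=\prod_{(s,\theta)\in A}\chi_s^\theta$. Write $A+t$ for its shift, $A^*$ for its time reversal, and $\bar A$ for the pattern with negated labels. Define
$$P_{A,B}(n)=\mathbb E[\chi_A\,\chi_{B+n}].$$
A centered stationary scalar Gaussian process is invariant under shifts, time reversal and negation. So $P_{A,B}$ is unchanged when $(A,B)$ is replaced by
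$$(A+t,B+t),\qquad(B^*,A^*),\qquad\text{or}\qquad(\bar A,\bar B).$$
We call pairs related by these moves *equivalent*.

We first study a limiting model. Fix $\lambda\in(0,1)$ and set $u=(\lambda^{-s})_{(s,\theta)\in A}$ and $v=(\lambda^{s})_{(s,\theta)\in B}$. Let $V,V'$ be jointly Gaussian standard normal vectors, indexed by $A$ and $B$, with cross-covariance $zuv^\top$. Let $R_{A,B}(z)$ be the probability that every coordinate, divided by its label, exceeds $1$. This is an orthant probability whose vertex is the vector of labels.

**Lemma A.3.** *For all but countably many $\lambda$, the germs $R_{A,B}$ at $z=0$, one per equivalence class, are algebraically independent over $\mathbb C$.*

*Proof.* **Step 1: Notation and holomorphy.** Put $z_{A,B}=1/(|u||v|)$ and $\rho=z/z_{A,B}$. The projections $U=\langle u,V\rangle/|u|$ and $U'=\langle v,V'\rangle/|v|$ have correlation $\rho$. The two orthogonal remainders are independent of each other and of $(U,U')$.

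Any orthant probability thus equals $\mathbb E[p(U)q(U')]$, where $p$ and $q$ are the conditional probabilities of the two blocks. By Mehler's formula it equals $\sum_kp_kq_k\rho^k$, with square-summable Hermite coefficients. It is holomorphic for $|z|<z_{A,B}$ and tends to $\mathbb E[p(U)q(U)]$ as $\rho\uparrow1$.

Let $\theta_A$ be the label vector of $A$ and define $\xi_A=\langle u,\theta_A\rangle/|u|$. At the vertex, $(U,U')$ takes the value $(\xi,\zeta)=(\xi_A,\xi_{B^*})$. The density of $(V,V')$ there is
$$\varphi(z)=\frac{\text{const}}{\sqrt{1-\rho^2}}\exp\left(-\frac{(\xi-\zeta)^2}{4(1-\rho)}-\frac{(\xi+\zeta)^2}{4(1+\rho)}\right).\tag{1}$$

**Step 2: Choice of $\lambda$.** The number $\xi_A$ is invariant under shifts. If the latest time in $A$ is $0$, then
$$\xi_A=\sum_{(s,\theta)\in A}\theta\lambda^{-s}\Big/\Big(\sum_{(s,\theta)\in A}\lambda^{-2s}\Big)^{1/2}.$$
This is analytic for $\lambda\in(-1,1)$ and nonzero at $0$.

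Suppose the latest time at which two such patterns differ is $-e$. If $e=0$, their functions differ at $\lambda=0$. If $e\ge1$, the numerators differ at order $\lambda^e$, since labels are nonzero, while the denominators agree below order $\lambda^{2e}$. Outside a countable set of $\lambda$, therefore, every $\xi_A$ is nonzero and determines $A$ up to shift. Fix such a $\lambda$.

The triple $\big(z_{A,B},(\xi-\zeta)^2,(\xi+\zeta)^2\big)$ then determines the equivalence class. Its last two entries determine $(\xi,\zeta)$ up to exchange and common negation, both of which are realized by equivalences. This fixes $A$ and $B$ up to separate shifts $t$ and $t'$. Those multiply $z_{A,B}$ by $\lambda^{t-t'}$, so the first entry forces $t=t'$.

**Step 3: Reduction to the nearest singularity.** Take finitely many inequivalent pairs. Let $z_*$ be the least of their $z_{A,B}$, and call the pairs attaining it *critical*.

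Deleting entries of a pair strictly increases $z_{A,B}$, which we set to infinity if one side becomes empty. Choose a disc $\mathbb D$ about $0$ with radius larger than $z_*$, but smaller than $z_{A,B}$ for all noncritical pairs and all proper subpairs of critical pairs. Let $\mathcal M$ be the field of meromorphic functions on $\mathbb D$.

The noncritical $R_{A,B}$ lie in $\mathcal M$. By induction on the number of pairs, it suffices to prove that the critical ones are algebraically independent over $\mathcal M$.

We apply Lemma A.2 to their densities (1). Each has a rational logarithmic derivative. By Step 2, each density, and each ratio of two different ones, has an essential singularity at $z_*$ or $-z_*$, and so is not in $\mathcal M$.

Two conditions remain for each critical pair. Reversing one inequality of an orthant replaces its probability by a subpair probability minus the original. So all orthant probabilities with our vertex agree up to sign modulo $\mathcal M$, and we may check each condition on any of them.

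**Step 4: Representation by antiderivatives.** Let $J$ index the coordinates of $(V,V')$, let $\Sigma(z)$ be its covariance, and let the vertex $x\in\mathbb R^J$ vary. Write $\Psi_\varnothing(z,x)$ for the upper orthant probability. For $I\subset J$, put $\Psi_I=\prod_{i\in I}(-\partial_i)\Psi_\varnothing$, so that $\Psi_J$ is the density.

For $j\notin I$ we have $\partial_j\Psi_I=-\Psi_{I\cup\{j\}}$. Integrating the rows in $I$ of the identity $\Sigma\nabla\Psi_J=-x\Psi_J$ over the coordinates outside $I$ gives
$$\Sigma_{II}(\partial_i\Psi_I)_{i\in I}=-x_I\Psi_I+\sum_{j\notin I}\Sigma_{Ij}\Psi_{I\cup\{j\}}.$$
For $I\ne J$, the determinant of $\Sigma_{II}$ is $1-z^2/z_{A',B'}^2$ for a proper subpair $(A',B')$. It has no zero in $\mathbb D$.

Consider sums $\sum_Ic_I\Psi_I$ in which $c_I$ is polynomial in $x$, with coefficients holomorphic on $\mathbb D$, except that $c_J$ may have poles at $\pm z_*$. The formulas above show that these sums are closed under every $\partial_j$. Plackett's identity
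$$\partial_z\Psi_I=\sum_{i\in A,\,j\in B}u_iv_j\,\partial_i\partial_j\Psi_I$$
shows that $\partial_z\Psi_I$ is such a sum too.

At our vertex, the vector $\Psi=(\Psi_I)_{I\ne J}$ therefore solves $\Psi'=Q\Psi+b\varphi$. Here $Q$ is holomorphic on $\mathbb D$, and $b$ is meromorphic with poles at most at $\pm z_*$. The homogeneous system has a holomorphic, invertible fundamental matrix $\Phi$ on $\mathbb D$ with $\Phi(0)=I$. Hence
$$\Psi=\Phi\Big(\Psi(0)+\int_0^z\Phi^{-1}b\,\varphi\Big).$$
So $\Psi_\varnothing$ lies in the $\mathcal M$-span of $\{y:y'\in\mathcal M\varphi\}$.

**Step 5: The antiderivatives cannot be removed.** Negating one or both blocks at most replaces $z$ by $-z$. We may thus assume $\xi,\zeta>0$ and use the upper orthant. On it, $U+U'>\xi+\zeta$, so for real $|\rho|<1$,
$$0\le\Psi_\varnothing\le\exp\big(-(\xi+\zeta)^2/(4(1+\rho))\big).$$
Suppose $\Psi_\varnothing=a_0+a_1\varphi$ with $a_0,a_1\in\mathcal M$. This identity continues to $|z|<z_*$. As $\rho\downarrow-1$, both $\Psi_\varnothing$ and $a_1\varphi$ vanish faster than every power of $1+\rho$. Since $a_0$ is meromorphic at $-z_*$, it is identically zero.

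As $\rho\uparrow1$, $\Psi_\varnothing$ has a finite positive limit, because $p$ and $q$ are positive above $\max(\xi,\zeta)$. However, unless $a_1=0$, (1) shows that $a_1\varphi$ is asymptotic to a nonzero multiple of
$$(1-\rho)^{k-1/2}\exp\big(-(\xi-\zeta)^2/(4(1-\rho))\big)$$
for some integer $k$. This tends to zero or infinity, a contradiction. Lemma A.2 now applies. ∎

**Proposition A.4.** *For almost every $\omega\in\Omega$, no nonzero real polynomial in sequences $P_{A,B}(n)$ of pairwise inequivalent pairs vanishes for all large $n$.*

*Proof.* Fix distinct monomials $\mu_1,\dots,\mu_e$ in such sequences. Fix $n_0$ large enough that $B+n_0$ lies after $A$ for all pairs involved. We first find $\omega$ and $n_1,\dots,n_e\ge n_0$ with $\det(\mu_i(n_j))\neq0$.

Take $\lambda$ from Lemma A.3. Give the link $X_{t-1}\to X_t$ of Property 1 the coefficient $\lambda$. Keep the links of one simple path from $X$ to $S$ in the summary graph, and set all other coefficients to zero. Then $S$ is an AR(1) process plus independent white noise. Its autocorrelation at $n\ne0$ is $c\lambda^{|n|}$, and $c>0$ can be made arbitrarily small.

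In this model $P_{A,B}(n)=R^c_{A,B}(c\lambda^n)$. Here $R^c_{A,B}$ is defined like $R_{A,B}$, but with within-block correlations $c\lambda^{|s-s'|}$. It is jointly analytic in $(c,z)$ near $(0,0)$.

At $c=0$, the monomials are linearly independent germs by Lemma A.3. So some $e\times e$ minor of their Taylor coefficients is nonzero, and it stays nonzero for small $c>0$. A nonzero analytic germ cannot vanish along $c\lambda^n\to0$. Hence the vectors $(\mu_i(n))_i$, $n\ge n_0$, span $\mathbb R^e$, which gives the required $n_j$.

The determinant is real analytic on the open set $\Omega$. This set is connected: replacing $M_k$ by $t^kM_k$, $0\le t\le1$, preserves stability, and the nilpotent matrix $M_0$ can then be shrunk to zero. So the determinant is nonzero almost everywhere. Take the union of the exceptional sets over the countably many choices of monomials and $n_0$. ∎

### A.3. No white functions

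From now on, $\omega$ satisfies Prop. A.4. A *local* function depends on finitely many context values. The subscript in $h_n$ advances all arguments of $h$ by $n$ steps.

**Lemma A.5.** *(a) Let $h$ be a nonzero real local function of $m\ge0$ independent copies of $C$. Then $\mathbb E[h\,h_n]\ne0$ for infinitely many $n\ge1$.*

*(b) Let $\psi$ be a nonconstant real local function of $C$. Then $\operatorname{Cov}(\chi_{-j},\psi)\ne0$ for infinitely many $j\ge0$.*

*Proof.* Put $\tilde\chi_A=\chi_A-\mathbb E\chi_A$ and $\tilde\chi_\varnothing=1$. With labels in $\Theta$, these form a basis of the local functions. Let $\Gamma_{A,B}(n)=\mathbb E[\tilde\chi_A\tilde\chi_{B+n}]$. If $A$ or $B$ is empty, it equals $\mathbb 1\{A=B\}$. Otherwise it differs from $P_{A,B}(n)$ by a constant depending only on the equivalence class, so Prop. A.4 applies to these sequences as well.

**(a)** Expand $h=\sum_{\mathbf A}\hat h(\mathbf A)\prod_{i=1}^m\tilde\chi_{A_i}(C^i)$. Then
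$$\mathbb E[h\,h_n]=\sum_{\mathbf A,\mathbf B}\hat h(\mathbf A)\hat h(\mathbf B)\prod_{i=1}^m\Gamma_{A_i,B_i}(n).$$
If this vanishes for all large $n$, the right side is the zero polynomial in variables indexed by equivalence classes. The value $\mathbb 1\{A=B\}$ is constant on each class, so we may substitute it for $\Gamma_{A,B}$. This gives $\sum_{\mathbf A}\hat h(\mathbf A)^2=0$, a contradiction.

**(b)** With $O=\{(0,\theta_0)\}$, the covariance equals $\sum_{B\ne\varnothing}\hat\psi(B)\Gamma_{O,B}(j)$. The pairs $(O,B)$ are pairwise inequivalent. Indeed, an equivalence without reversal that keeps $O$ is the identity. One with reversal can return first entry $O$ only if $B$ is a singleton, and it then returns second entry $B$. Apply Prop. A.4. ∎

### A.4. Proof of Theorem 5.1

Suppose the claim fails for some $d$ and $\Delta$. Then for each $q\in\mathbb N$ there are a $(d,\Delta)$-effect $f^{(q)}$ and a lag $\ell_q\in L_q$ with
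$$|D^{(q)}(n,\ell_q+j)|<1/q\qquad(1\le n\le q,\ 0\le j\le q).$$
Pass to a subsequence along which $|L_q|$ is constant, each gap between consecutive lags is constant or tends to infinity, and the tables of $f^{(q)}$ on $[K]^{|L_q|}$ converge.

The diverging gaps split the lags into $m+1$ clusters. Shift time so that lag $\ell_q$ is read at time $0$. Its cluster then occupies a fixed set of times $E\ni0$.

Let $f^\infty$ be the limiting table, with the clusters evaluated on independent copies $C^0,\dots,C^m$ and with $E$ read from $C^0$. Lemma A.1 gives
$$\operatorname{Cov}\big(f^\infty f^\infty_n,\ \chi_{-j}(C^0)\big)=0\qquad\text{for all }n\ge1,\ j\ge0.\tag{2}$$

For $u\in[K]^E$, let $g^u$ be the function of $C^1,\dots,C^m$ obtained from $f^\infty$ by fixing $C^0_E=u$. The effect size $\Delta$ survives the limit, so $h=g^u-g^{u'}$ is nonzero for some $u,u'$. By Lemma A.5(a), choose $n>\operatorname{diam}E$ with $\mathbb E[h\,h_n]\ne0$.

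Put $\psi(u,v)=\mathbb E[g^u g^v_n]$. Then
$$\psi(u,u)-\psi(u,u')-\psi(u',u)+\psi(u',u')=\mathbb E[h\,h_n]\ne0.$$
Since $E$ and $E+n$ are disjoint,
$$\mathbb E[f^\infty f^\infty_n\mid C^0]=\psi(C^0_E,C^0_{E+n})$$
is a nonconstant local function. By Lemma A.5(b) it is correlated with some $\chi_{-j}(C^0)$, contradicting (2). ∎

### A.5. Proof of Theorem 5.2

Take $\varepsilon$ small enough that each $D(n,k)$ is estimated within $\kappa/4$. Thm. 5.1 gives $L\subset W$.

A marked $k$ has $|D(n,k)|\ge\kappa/4$ for some $n\le r$. By Lemma A.1, it lies within a distance $r'$ of $L$, where $r'$ is independent of $\tau$ and $f$. So $W$ is contained in the deterministic set $W_0=L+[-r-r',r+r']$, whose size is bounded.

Because $L\subset W$, the table in line 3 equals $f$. Its conditioning events have probabilities bounded below by Lemma A.1. For small $\varepsilon$, all entries are therefore accurate to $\delta$. The estimated variation is at least $3\Delta/4$ along lags in $L$ and at most $\Delta/4$ along the others. Line 1 uses $O(\tau)$ moments, and line 3 uses $O(1)$.

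For the last claim, estimate each moment by a time average of order $T$ terms, after discarding $O(\tau)$ boundary times. Given the context, the mean of the term at time $t$ depends on a set $E+t$ of boundedly many times. For $|t|>r$, the terms at times $0$ and $t$ are conditionally independent. By Lemma A.1, their covariance is $O(\gamma^{\operatorname{dist}(E,E+t)})$. Moreover,
$$\sum_t\gamma^{\operatorname{dist}(E,E+t)}\le\frac{2|E|^2}{1-\gamma}.$$
Every average thus has variance $O(1/T)$, uniformly in the lags.

Apply Chebyshev's inequality to the moments in line 1 and to those in line 3 for all subsets of $W_0$. The failure probability is $O(\tau/T)$. Line 1 consists of $r$ cross-correlations, which the fast Fourier transform computes in $O(T\log T)$ operations. ∎

## B. Proof for finite-state contexts

**Lemma B.1.** *In the setting of Thm. 5.3, there is a nonconstant function $g_t=g(C_{t-w+1},\dots,C_t)$ with $\max|g|=1$ such that*
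$$\mathbb E\Big[g_t\prod_jg_{t_j}\Big]=0\quad\text{whenever all }t_j<t.\tag{3}$$
*The product may be empty or contain repetitions.*

*Proof.* If $C=H$, rescale the innovation of Example 3.2.

Otherwise, let $k=\lfloor\log_2N\rfloor+1$ and consider the $2^k>N$ words
$$1\,1\,2\,x_1\,2\,x_2\,2\cdots x_k\,2,\qquad x_i\in\{1,2\},$$
of length $w$. Each ends in $2$ and contains $11$ only at its start, so occurrences at different positions cannot overlap. The condition $\mathbb E[g_t\mid H_{t-w}]=0$ consists of $N$ linear equations. It therefore has a nonzero solution $g$ supported on these words, which we rescale.

If some $t_j>t-w$, the product in (3) is identically zero. Otherwise, condition on $H$ up to time $t-w$. ∎

*Proof of Theorem 5.3.* Let $a_1<\dots<a_m$ be multiples of $w$ in $[0,\tau-w+1]$. Given $H$, let the $Y_t=\pm1$ be independent with means
$$f_t=\tfrac12\prod_{i=1}^m g_{t-a_i}.$$
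These are $(d,\Delta)$-effects for a fixed $\Delta>0$. There are $\Omega(\tau^m)$ tuples $a$, and they have distinct lag sets.

Answer every test with the null law, under which $Y$ consists of independent fair signs that are independent of $H$. We count the tuples for which this answer can be invalid.

Suppose a test names $Y$ at the times in $\mathcal T$, and $H$ or $C$ at the times in $E_0$. For $1\le i\le m$, let $E_i$ be the set of times read by the $g_{t-a_i}$, $t\in\mathcal T$. Join $i,i'\in\{0,\dots,m\}$ when $\operatorname{dist}(E_i,E_{i'})<b$, where $b$ is chosen below.

This graph is connected for only $O((s^2b)^m)$ tuples. To see this, choose a spanning tree rooted at $0$. Once its parent in the tree is placed, each $a_i$ has $O(s^2b)$ possible values.

If the graph is disconnected, take a component $\mathcal K$ not containing $0$. For nonempty $\mathcal T'\subset\mathcal T$, the product $\prod_{t\in\mathcal T'}\prod_{i\in\mathcal K}g_{t-a_i}$ has a unique latest factor, so its mean is zero by (3).

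The times it reads are at distance at least $b$ from all $E_i$ with $i\notin\mathcal K$. Split $\bigcup_iE_i$ at its gaps of length at least $b$. By the Markov property and geometric convergence, the resulting $O(s)$ blocks are within total variation $O(s\gamma^b)$ of being independent, for some $\gamma<1$. Hence, for every $x$,
$$\Big|\mathbb E\Big[\prod_{t\in\mathcal T'}Y_t\;\mathbb 1\{H_{E_0}=x\}\Big]\Big|=O(s\gamma^b).$$
Expanding the law of $Y_{\mathcal T}$ in these products shows that the tested law is within $O((2N)^ss\gamma^b)$ of the null law. This is at most $\varepsilon$ for a suitable $b=O(s+\log(1/\varepsilon))$.

Each answer therefore excludes $O((s^2b)^m)$ tuples. A correct procedure must exclude all but one of the $\Omega(\tau^m)$ tuples, which gives the bound. ∎
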